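# The Exact Rate-Distortion Price of Compressing With a Trained Diffusion Model and Subquadratically Many Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of the rate-distortion function, and the reverse channel codes built from them, use a number of samples exponential in the rate. Diffusion models run at the rates of real images, but they are trained to denoise the source rather than to compress it. We determine what this costs in the worst case. Consider any source on $[-1,1]^m$ under squared error, and a denoiser whose variational training loss is within $o(m)$ nats of the best possible. A code may call the denoiser as a black box $o(m^2/\ln m)$ times. Up to arbitrarily small additive terms per coordinate, such codes can guarantee rate $aR$ and distortion $bD$, for every point $(R,D)$ of the rate-distortion curve, if and only if
$$a>1\quad\text{and}\quad b\ge a\ln\frac{a}{a-1}.$$
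The best common factor is therefore $e/(e-1)$, and no constant factor in distortion can be guaranteed at the optimal rate. The whole region is attained by Gaussian diffusion coding, stopped at a random noise level, with a number of calls independent of $m$. The converse allows unlimited computation and a code of polynomial description length chosen with full knowledge of the source.

## I. Introduction

Learned compressors perform well on large, high-dimensional data, and one would like to know how far they are from optimal. For a source $X\sim P_X$ on $\mathbb R^m$ with squared-error distortion, the benchmark is the rate-distortion function [2]. We use it in its inverse form,
$$D(R):=\inf_{P_{Y|X}:\ I(X;Y)\le R}\ \mathbb E\|X-Y\|^2 .\tag{1}$$

Lei, Hassani and Saeedi Bidokhti [1] estimate this function by training a generator for the optimal reproduction distribution, a method they call NERD. They turn the generator into a one-shot compressor by reverse channel coding (RCC). Both steps draw a number of samples exponential in the rate, and they leave open how to carry out either step on data such as ImageNet.

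At that scale, what is usually available is a diffusion model of the source. It can be combined with RCC to transmit a noisy copy of the data in small steps, which the receiver then denoises. This scheme was proposed in [3], developed under the name DiffC in [4], and implemented with large pretrained models in [5]. We ask how close it comes to (1) on an arbitrary source, and whether another use of the same model could come closer.

### A. Additive Guarantees Fail at Low Rates

The classical guarantee for the Gaussian test channel is a rate loss of at most half a bit per coordinate [6], [7]. Images are routinely coded at a small fraction of a bit per coordinate, where this loss exceeds the rate itself. A multiplicative guarantee is needed.

The guarantee should also tolerate an imperfect model. Training controls an average loss on noisy data, measured in bits per coordinate. It gives no control over individual queries, and a small loss per coordinate can still be many nats per image. We therefore assume only that the loss per coordinate is nearly optimal.

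### B. Related Work

The closest work is that of Theis, Salimans, Hoffman and Mentzer [4]. Assuming a perfect model, they compare DiffC with the rate-distortion function for Gaussian sources and bound its performance for general sources. Our code is theirs, apart from the stopping rule and minor implementation choices. To our knowledge, neither its exact worst-case factors nor its optimality among black-box codes was known. Other approaches to estimating (1) from samples include [8], [9].

The relation between denoising loss and information is the I-MMSE identity [10], applied to diffusion models in [11], [12]. Lemma 1 below is a standard consequence, and related bounds are used for sampling in [13]. Bounds with nonsharp constant factors follow easily from it. The stopping distribution that gives the sharp factors comes from randomized ski rental [14].

Query lower bounds for diffusion *sampling* appear in [15], [16]. They use score estimates that withhold information on atypical inputs, as ours does. Their technique does not directly apply to compression, where the encoder already holds a source sample and can query around it. We hide a weak watermark in the source and test for it with a noisy detector, an idea from [17]. The analysis of the detector follows work on adaptive data analysis [18]–[20]. Codes that depend on the source are handled by the moment argument of [21].

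### C. Contributions

All results concern sources on $[-1,1]^m$ under squared error.

- We find exactly which factors in rate and distortion can be guaranteed from a denoiser with nearly optimal loss per coordinate, using $o(m^2/\ln m)$ black-box calls (Theorem 1).
- We attain these factors by a one-shot code. At fixed accuracy per coordinate, it makes a bounded number of calls and takes linear expected time outside them (Theorem 2).
- We prove the matching converse, which is the main technical result. There are nearly optimal denoisers that force every such code to pay for information that does almost nothing to reduce its distortion (Theorem 3).
- We show that the training loss determines the optimal value of the NERD objective at each slope to within a factor $e/(e-1)$, plus the excess loss of the model (Proposition 1).

### D. Notation

Logarithms are natural and rates are in nats. We write $\|\cdot\|$ for the Euclidean norm, $D_{\rm KL}$ for relative entropy, and $|M|$ for the number of bits in a string $M$. Asymptotic notation refers to $m\to\infty$ with all other parameters fixed.

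## II. Problem Formulation

Let $X\in[-1,1]^m$, let $B$ be an independent standard Brownian motion, and put $Z_t=tX+B_t$. Thus $t$ is the signal-to-noise parameter. A *denoiser* is a measurable map $f:\mathbb R^m\times[0,\infty)\to[-1,1]^m$. Its loss and cumulative loss are
$$\ell(t):=\mathbb E\|X-f(Z_t,t)\|^2,\qquad L(t):=\frac12\int_0^t\ell(s)\,ds .$$
The least possible value of $\ell(t)$ is $\operatorname{mmse}(t)$, and $I(X;Z_t)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$ by [10]. The *excess loss* of $f$ is
$$\mathcal E:=\frac12\int_0^\infty\big(\ell(t)-\operatorname{mmse}(t)\big)\,dt .$$
If $X$ has finite support, then $\mathcal E=L(\infty)-H(X)$. This is the gap between the variational training objective [11] and the entropy of the source.

**Lemma 1.** For all $t,R\ge0$,
$$L(t)\le R+\mathcal E+\tfrac t2D(R)\qquad\text{and}\qquad L(t)\le\tfrac m2\ln(1+t)+\mathcal E .$$

*Proof.* We have $L(t)\le I(X;Z_t)+\mathcal E$. For any test channel $P_{Y|X}$, with $B$ independent of $(X,Y)$,
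$$I(X;Z_t)\le I(X;Y)+I(X;Z_t\mid Y)\le I(X;Y)+\tfrac t2\,\mathbb E\|X-Y\|^2 .$$
The last step uses $\mathcal N(tY,tI)$ as a reference law for $Z_t$. The second claim follows from the capacity of the Gaussian channel. ∎

**Definition 1 (Black-box code).** A code consists of an encoder and a decoder sharing a random seed $U$, independent of $X$. The encoder maps $X$ to a binary string $M$, and the decoder maps $M$ to $Y\in\mathbb R^m$. Each may evaluate $f$ at adaptively chosen points, and has no other access to $P_X$ or $f$. The *rate* is $(\ln2)\,\mathbb E|M|$ and the *distortion* is $\mathbb E\|X-Y\|^2$. The code *makes at most $q$ calls* if the worst-case numbers of calls of the two parties, over all inputs and answers, sum to at most $q$.

A sequence $(\mathcal C_m)$ of families of codes is *admissible* if its codes make at most $q(m)=o(m^2/\ln m)$ calls and $\ln|\mathcal C_m|\le\exp(m^{1/3})$.

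The code will be selected from $\mathcal C_m$ after the source and denoiser are known. For example, $\mathcal C_m$ may contain all programs of a given polynomial length that respect the call budget. This covers auxiliary networks of polynomial size, however they were trained.

**Definition 2.** A pair of positive numbers $(a,b)$ is *attainable* if for every $\varepsilon>0$ there are $\alpha>0$ and an admissible $(\mathcal C_m)$ with the following property. For all large $m$, every source and denoiser with $\mathcal E\le\alpha m$, and every $R\ge0$, some code in $\mathcal C_m$ has
$$\text{rate}\le aR+\varepsilon m,\qquad\text{distortion}\le bD(R)+\varepsilon m .$$

**Theorem 1 (The attainable region).** A pair $(a,b)$ is attainable if and only if $a>1$ and $b\ge a\ln\frac a{a-1}$.

The boundary passes through $a=b=e/(e-1)\approx1.58$. Allowing ten percent more rate gives $b\approx2.64$, and $b\to\infty$ as $a\to1$. We deduce the theorem from Theorems 2 and 3 at the end of Section V.

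## III. Bounding the Rate-Distortion Function With the Training Loss

Sending $Z_t$ with the help of $f$ costs about $L(t)$ nats and gives distortion $\ell(t)$. We choose $t$ at random. Fix $a>1$, put $K=\ln\frac a{a-1}$, and let $\Theta\in[0,1]$ have density $Ke^{K\theta}/(e^K-1)$. For a horizon $T$, define
$$\bar R(T):=\mathbb E\,L(T\Theta),\qquad\bar D(T):=\mathbb E\,\ell(T\Theta).$$

**Lemma 2 (Stopping identity).** For every $T>0$,
$$\bar R(T)+\frac T{2K}\bar D(T)=aL(T).\tag{2}$$
In particular, if $\bar R(T)\ge a(R+\mathcal E)$, then $\bar D(T)\le aK\,D(R)$.

*Proof.* The function $\theta\mapsto e^{K\theta}L(T\theta)$ is absolutely continuous, with derivative $Ke^{K\theta}\big[L(T\theta)+\frac T{2K}\ell(T\theta)\big]$. Integrate over $[0,1]$ and use $e^K/(e^K-1)=a$. The last claim follows by inserting Lemma 1 into (2). ∎

At slope $\beta>0$, the quantity that NERD seeks is [1]
$$F(\beta):=\inf_{P_{Y|X}}\big\{I(X;Y)+\beta\,\mathbb E\|X-Y\|^2\big\}=\inf_{Q_Y}-\mathbb E_{P_X}\ln\mathbb E_{Q_Y}e^{-\beta\|X-Y\|^2}.$$

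**Proposition 1.** For every source on $[-1,1]^m$, every denoiser and every $\beta>0$,
$$L(2\beta)-\mathcal E\le F(\beta)\le\frac e{e-1}\,L(2\beta).$$

*Proof.* The lower bound is Lemma 1. For the upper bound take $K=1$, $T=2\beta$ and $Y=f(Z_{T\Theta},T\Theta)$. Then $I(X;Y)\le I(X;Z_{T\Theta}\mid\Theta)\le\bar R(T)$, and the distortion is $\bar D(T)$. Apply (2). ∎

The number $L(2\beta)$ is the mean of $\beta\|X-f(Z_t,t)\|^2\in[0,4\beta m]$ with $t$ uniform on $[0,2\beta]$. Hence $O(\beta^2/\varepsilon^2)$ held-out samples estimate it to within $\varepsilon m$ with constant confidence, whatever the rate. The lower bound is useful only when a bound on $\mathcal E$ is available.

## IV. One-Shot Operational Codes

### A. Reverse Channel Coding

We use the Poisson functional representation [22], with an Elias code for the selected index. Its running time is analyzed in [23].

**Lemma 3 ([22], [23]).** Suppose that both parties know a distribution $Q$ and the encoder also knows $P$. With shared randomness, a prefix-free message of expected length at most
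$$D_{\rm KL}(P\|Q)+2\ln\big(1+D_{\rm KL}(P\|Q)\big)+C$$
nats lets them agree on a sample with law exactly $P$. Here $C$ is an absolute constant. The expected number of samples of $Q$ examined is $O(\sup dP/dQ)$.

### B. Diffusion Coding With a Random Stopping Time

**Algorithm 1.** The parameters are a horizon $T$, a step $h$, a variance inflation $\gamma$ and a group size $p$.

1. From the shared seed, draw $\Theta$ and an independent $V$ uniform on $(0,1)$. Put $t=T\Theta$.
2. Form the grid consisting of $s_0=0$, the points $s_i=(i-1+V)h$ below $t$ for $i\ge1$, and $t$ itself. Let $h_i=s_{i+1}-s_i$.
3. At step $i$, both parties know $Z_{s_i}$. They compute $g_i=f(Z_{s_i},s_i)$, except that $g_0=0$.
4. They generate $Z_{s_{i+1}}-Z_{s_i}$ by Lemma 3, with target $\mathcal N(h_iX,h_iI)$ and proposal $\mathcal N(h_ig_i,(1+\gamma)h_iI)$. The lemma is applied separately to $\lceil m/p\rceil$ groups of at most $p$ coordinates.
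5. The decoder outputs $f(Z_t,t)$.

**Theorem 2 (Achievability).** Fix $a>1$ and $\varepsilon\in(0,1)$. There are $h,\gamma,p$ and a finite set of horizons, depending only on $a$ and $\varepsilon$, such that the following holds. For every $m\ge p$, every source on $[-1,1]^m$, every denoiser with $\mathcal E\le m$ and every $R\ge0$, Algorithm 1 with one of these horizons has
$$\text{rate}\le a(R+\mathcal E)+\varepsilon m,\qquad\text{distortion}\le a\ln\tfrac a{a-1}\cdot D(R)+\varepsilon m .$$
It makes $O_{a,\varepsilon}(1)$ calls. In expectation it uses $O_{a,\varepsilon}(m)$ further real operations and scalar random draws.

The proof is in the Appendix. The horizon is chosen by matching $\bar R(T)$ to the rate budget, so $D(R)$ need not be known.

## V. A Matching Converse

Consider a source with $k+1$ parts. Part $l$ has energy $w_l>0$, spread thinly over many coordinates, and becomes decodable from $Z_t$ at time $t_l$, where
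$$0=t_0<t_1<\dots<t_k<t_{k+1}=\infty .$$
Describing the first $j$ parts and discarding the others gives rate and distortion
$$R_j:=\frac12\sum_{l\le j}t_lw_l,\qquad D_j:=\sum_{l>j}w_l,\qquad0\le j\le k .$$
Sending $Z_{t_j}$ gives about the same distortion, but spends an additional $t_jD_j/2$ nats on the parts that cannot be decoded. Its best cost at slope $\beta$ is
$$\Lambda(\beta):=\min_{0\le j\le k}\Big\{R_j+\frac{t_j}2D_j+\beta D_j\Big\}.$$
The next theorem says that a nearly optimal denoiser can make this additional payment unavoidable.

**Theorem 3 (Converse).** Fix $(t_l)$, $(w_l)$, $\beta>0$ and $\delta\in(0,1)$. There is $\lambda>0$ with the following property. For every admissible $(\mathcal C_m)$ and all large $m$, there are a finitely supported source on $[-1,1]^m$ and a denoiser with $\mathcal E=o(m)$ such that:

1. for each $0\le j\le k$, some quantizer has rate at most $\lambda mR_j+o(m)$ and distortion at most $\lambda mD_j$;
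2. every code in $\mathcal C_m$ satisfies $\ \text{rate}+\beta\cdot\text{distortion}\ge(1-\delta)\lambda m\,\Lambda(\beta)$.

We give the construction here and analyze it in the Appendix. Each part of the source is slightly biased toward a hidden sign vector, which we call its *tag*. The denoiser decodes part $j$ only if the query is about as correlated with every tag as $Z_{t_j}$ would be. Noisy data passes this test, and ignoring the bias when estimating the source costs only $o(m)$ nats. A code with few calls cannot separate the tag from the part that carries it. To pass the test, it must make the decoder's query correlated with the entire part.

### A. The Source

For $\eta\in(0,\frac12)$, $0\le j\le k$ and $1\le l\le k+1$, put
$$\sigma_l=\sqrt{\eta w_l},\qquad\rho_{jl}=\sqrt{\frac{t_j\sigma_l^2}{1+t_j\sigma_l^2}},\qquad\theta_{jl}=(1-2\eta)\rho_{jl}.$$
Fix $\eta$ so small that, for all $j$ and $l$, we have $\sigma_l\le1$, $2\beta\sigma_l^2<1$ and
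$$(1-2\beta\sigma_l^2)\,\theta_{jl}^2\ge(1-\delta/4)\,t_j\sigma_l^2 .\tag{3}$$
By enlarging the call budget if necessary, assume $q\ge m$. Set
$$\lambda=\frac\eta{k+1},\qquad d=\Big\lfloor\frac{m-m^{3/4}}{k+1}\Big\rfloor,\qquad\kappa=\Big(\frac{q\ln m}{m^2}\Big)^{1/8},\qquad\Delta=\sqrt\kappa\,d .$$
Then $\kappa\to0$, $\kappa\ge m^{-1/8}$, and $\lambda m-o(m)\le\eta d\le\lambda m$.

Let $e_l(t)$ be the minimum mean-square error for a scalar uniform on $\{\pm\sigma_l\}$. It is attained by the estimate $\sigma_l\tanh(\sigma_lz)$. For $1\le j\le k$, put $C_j=\frac12\int_0^{t_j}e_j(t)\,dt$. By [10],
$$\frac12\int_0^\infty e_l(t)\,dt=\ln2,\qquad0<C_j<\ln2,\qquad C_j\le\frac{t_j\sigma_j^2}2 .$$
Fix a measurable map $u$ from $\mathbb R^d$ to a finite set of unit vectors, such that $u(z)$ is within $1/m$ of $z/\|z\|$ for $z\ne0$.

A *table* consists of the following random objects.

- Tags $\tau_1,\dots,\tau_{k+1}$, independent and uniform on $\{\pm1\}^d$. Let $\pi_l$ be the product law on $\{\pm1\}^d$ with mean $\kappa\tau_l$.
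- For each $j\le k$, a codebook of $N_j=\lceil e^{dC_j-2\Delta}\rceil$ words with law $\pi_j$. All words are independent given the tags.
- For each $l$ and each $v$ in the range of $u$, an independent variable $\xi_l(v)\sim\mathcal N(0,\kappa^2/\ln m)$.

An *instance* $\omega$ assigns an independent table to each *key* $\zeta\in\{\pm1\}^{\lfloor\sqrt m\rfloor}$.

Given $\omega$, the source draws a uniform key. From that key's table it independently draws a uniformly chosen codeword $W_j$ for each $j\le k$, and a word $W_{k+1}\sim\pi_{k+1}$. The vector $X$ consists of the blocks $\sigma_1W_1,\dots,\sigma_{k+1}W_{k+1}$, followed by each key bit repeated $\lfloor m^{1/4}\rfloor$ times, followed by zeros.

### B. The Denoiser

On input $(z,t)$, the denoiser estimates each key bit by the sign of the sum of its coordinates. It outputs these estimates in the key coordinates, and zero in the padding. It then uses the table of the estimated key.

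Let $z_l$ be block $l$ of $z$, and define the *readings*
$$S_l(z)=\frac{\langle u(z_l),\tau_l\rangle}{\kappa\sqrt d}+\xi_l\big(u(z_l)\big).$$
Say that *gate $j$ is open* if $S_l(z)\ge(1-\eta)\rho_{jl}$ for every $l\le k+1$. Say that a word $c$ of codebook $j$ *matches* if
$$\iota_j(c,z_j):=\sum_{i=1}^d\ln\frac2{1+e^{-2\sigma_jc_iz_{j,i}}}\ \ge\ dC_j-\Delta .$$
If $t_j\le t\le m$, gate $j$ is open and some word matches, then the output in block $j$ is $\sigma_j$ times the first matching word. We then say that block $j$ is *released*. In every other case, and always in block $k+1$, the output in block $l$ is the *fallback* $\sigma_l\tanh(\sigma_lz_l)$, applied coordinatewise. For fixed $\omega$, this is a deterministic function.

### C. Proof of Theorem 1

Sufficiency follows from Theorem 2, applied with $\varepsilon/2$, by taking $\alpha=\varepsilon/(2a)$.

For necessity, let $a>1$, $K=\ln\frac a{a-1}$ and $b<aK$. Take $\beta=\frac12$ and $t_j=jK/k$, and choose the weights so that $D_j=2e^{-t_j}$ for $0\le j\le k$. Summation by parts gives
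$$R_j+\frac{t_j}2D_j=\frac Kk\sum_{l=1}^je^{-t_{l-1}}\ \ge\ 1-e^{-t_j}.$$
Hence $\Lambda(\frac12)\ge1$. The same identity shows that $R_k\to1-e^{-K}-Ke^{-K}$ as $k\to\infty$. Since $a(1-e^{-K})=1$,
$$aR_k+\tfrac12bD_k\ \longrightarrow\ 1-(aK-b)e^{-K}<1 .$$

Fix $k$ and $\delta$ with $aR_k+\frac12bD_k\le1-3\delta$, and take $\lambda$ from Theorem 3. Suppose that $(a,b)$ is attainable, and apply Definition 2 with $\varepsilon=\delta\lambda$. By part 1 of Theorem 3, some code in the resulting family has
$$\text{rate}+\tfrac12\,\text{distortion}\le(1-\tfrac32\delta)\lambda m+o(m)$$
on the source of that theorem. This contradicts part 2.

Finally, if $(a,b)$ were attainable with $a\le1$, then $(a',b)$ would be attainable for every $a'>1$. This is impossible, because $a'\ln\frac{a'}{a'-1}\to\infty$ as $a'\to1$. ∎

## VI. Discussion and Open Problems

### A. More Calls or More Accurate Models

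The call budget enters essentially at one point. Each reading reveals about $1/m$ nats about the tags, while about $m$ nats are needed to open a gate without the required correlation, up to logarithms and powers of $\kappa$. We do not know the attainable region for arbitrary polynomial budgets. The converse also does not cover exact denoisers, or denoisers whose total excess loss, rather than excess loss per coordinate, tends to zero.

### B. Modeling the Source or the Reproduction

Theorem 1 shows that a nearly optimal model of the source is not, by itself, a substitute for the optimal reproduction distribution that NERD seeks. The hard denoisers are exponentially large tables, however, and we make no claim that networks trained on images behave like them. Within our call budget, a better guarantee must use some property of the source or the network beyond near-optimal training loss. Finding such a property that can be checked in practice remains open.

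## VII. Conclusion

For bounded sources under squared error, we determined the worst-case cost of compressing with $o(m^2/\ln m)$ calls to a diffusion model whose loss per coordinate is nearly optimal. A factor $a>1$ in rate requires, and suffices for, a factor $a\ln\frac a{a-1}$ in distortion. Gaussian diffusion coding with a random stopping time attains this tradeoff with a bounded number of calls.

## Appendix: Proofs

### A. Proof of Theorem 2

Let $b=aK$ and $h=\varepsilon/4$. Choose a multiple $T_*$ of $h$ such that $b\,(\ln(1+T_*)+2)/T_*\le\varepsilon$. The set of horizons is $\{h,2h,\dots,T_*\}$. Let $T$ be the smallest horizon with $\bar R(T)\ge a(R+\mathcal E)$, or $T_*$ if there is none. Since $\ell\le4m$, the function $\bar R$ is $2m$-Lipschitz, and $\bar R(0)=0$. In either case,
$$\bar R(T)\le a(R+\mathcal E)+2hm .$$

*Distortion.* Every simulation is exact, so given $(\Theta,V)$ the generated variables have the law of $sX+B_s$ on the grid. The distortion is therefore $\bar D(T)$. If $\bar R(T)\ge a(R+\mathcal E)$, Lemma 2 gives $\bar D(T)\le bD(R)$. Otherwise $T=T_*$, and (2) together with Lemma 1 gives $\bar D(T)\le2bL(T_*)/T_*\le\varepsilon m$.

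*Rate.* There are at most $N=T_*/h+1$ steps. Put $\gamma=\sqrt{h/N}$. At step $i$, the divergence of the target from the proposal, summed over the groups, is
$$\frac{h_i\|X-g_i\|^2}{2(1+\gamma)}+\frac m2\Big(\ln(1+\gamma)-\frac\gamma{1+\gamma}\Big)\le\frac h2\|X-g_i\|^2+\frac{m\gamma^2}4 .$$
Averaging over $V$ gives $\mathbb E_V\big[h\sum_{i\ge1:\,s_i<t}\ell(s_i)\big]=2L(t)$. The first step contributes at most $hm/2$ through its squared-error term. So the total expected divergence is at most $\bar R(T)+\frac34hm$.

The divergence of a single group is at most $p$. The remaining terms of Lemma 3 thus add at most $N\lceil m/p\rceil(2\ln(1+p)+C)$. For a large enough constant $p$ and all $m\ge p$, this is at most $hm$. The rate is at most $a(R+\mathcal E)+4hm$, as claimed.

*Complexity.* There are at most $2N+1$ calls. In each group the density ratio is at most $(1+\gamma)^{p/2}e^{2hp/\gamma}$, which depends only on $a$ and $\varepsilon$. Lemma 3 gives the expected running time. ∎

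### B. The Denoiser Is Nearly Optimal

For fixed $z_j$, the mean of $e^{\iota_j(c,z_j)}$ over uniform $c\in\{\pm1\}^d$ is $1$. The density of $\pi_j$ with respect to the uniform law is at most $e^{\kappa d}$. By Markov's inequality, for any fixed $z_j$ and $\tau_j$,
$$\mathbb P\big(\text{one of }N_j\text{ words drawn from }\pi_j\text{ matches}\big)\le2e^{\kappa d-\Delta}\le e^{-\sqrt m}\tag{4}$$
for large $m$.

Write $W=(W_l)$ for the source words and $\tau=(\tau_l)$ for the tags of their table. When the table is random, $W$ is uniform. Given $W$, the coordinates of $\tau$ are independent and have mean $\kappa W$.

**Lemma 4.** $\mathbb E_\omega\,\mathcal E=o(m)$.

*Proof.* We bound $L(\infty)$ from above and $H(X)$ from below, averaging over $\omega$ throughout.

A key bit is estimated wrongly at time $t$ with probability at most $\exp(-t\lfloor m^{1/4}\rfloor/2)$. The key coordinates therefore contribute $O(\sqrt m)$ to $L(\infty)$. By symmetry, the fallback has loss $d\,e_l(t)$ in block $l$, whatever the law of $W_l$. Thus block $k+1$ contributes $d\ln2$. A block $j\le k$ contributes $dC_j$ on $[0,t_j]$ and $o(m)$ on $(m,\infty)$.

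It remains to consider block $j$ for $t\in[t_j,m]$. The following three estimates are uniform in $t$.

- *Wrong releases are negligible.* The probability that the key is wrong, or that a codeword with an index other than the true one matches, is smaller than any inverse power of $m$. This follows from the bound on the key bits and (4). These events contribute $o(1)$ to $L(\infty)$.
- *The true word matches with probability $1-o(1)$.* The summands $\iota$ of $\iota_j(W_j,Z_{t,j})$ are i.i.d. information densities of the scalar channel, with mean at least $C_j$. They satisfy $\iota\le\ln2$ and $\mathbb Ee^{-\iota}=1$, so their variance is bounded. Chebyshev's inequality bounds the failure probability by $O(d/\Delta^2)=o(1)$.
- *Gate $j$ of the true table is open with probability $1-o(1)$.* Given $(W,Z_t)$, the reading $S_l(Z_t)$ has mean $\langle u(Z_{t,l}),W_l\rangle/\sqrt d$ and variance at most $1/(\kappa^2d)+\kappa^2/\ln m=o(1)$. By the law of large numbers, this mean differs by $o(1)$ in probability from $\sqrt{t\sigma_l^2/(1+t\sigma_l^2)}\ge\rho_{jl}$.

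Hence the fallback is used with probability at most some $p_m=o(1)$. Its contribution is at most
$$\frac d2\int_0^\infty\min\{4p_m,e_j(t)\}\,dt=o(m),$$
by dominated convergence. A correct release has zero loss. Altogether,
$$\mathbb E_\omega L(\infty)\le d\sum_{j\le k}C_j+d\ln2+o(m).$$

Given $\omega$ and the key, the blocks are independent. The last block has entropy $d\ln2-o(m)$. The expected multiplicity of $W_j$ in its codebook is at most $1+N_j\big(\frac{1+\kappa}2\big)^d$, which is at most $2$ for large $m$ because $C_j<\ln2$. By Jensen's inequality, the expected entropy of block $j$ is at least $\ln N_j-\ln2=dC_j-o(m)$. Summing these entropies bounds $\mathbb E_\omega H(X)$ from below, and $\mathcal E=L(\infty)-H(X)$ gives the claim. ∎

### C. A Fresh Table Is Expensive

Define the *cost* of a run to be $|M|\ln2+\beta\|X-Y\|^2$. Write $\Lambda=\Lambda(\beta)>0$ and
$$c_m=(1-\delta/2)\,\eta d\,\Lambda .$$

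**Lemma 5.** Fix a code making at most $q$ calls, a key $\zeta$, and the tables of all other keys. Draw the table of $\zeta$ at random and run the code on a source sample with key $\zeta$. Then $\mathbb P(\text{cost}\le c_m)\le\epsilon_m$, where $\epsilon_m\to0$ does not depend on the code, the key or the other tables.

*Proof.* Calls with another estimated key are answered by a fixed function. Below, readings, gates and releases refer to the table of $\zeta$.

**Step 1: removing the other codewords.** Let $f^\circ$ be the denoiser obtained by replacing codebook $j$ with $\{W_j\}$ for each $j$. A run with $f^\circ$ is determined by $(W,\tau,\xi,U)$. Given the tags, it is independent of the deleted words. By (4), the probability that a deleted word matches at one of its calls is at most $kq\,e^{-\sqrt m}$. Outside this event, the runs with $f$ and $f^\circ$ coincide. We work with $f^\circ$ from now on.

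**Step 2: an open gate requires correlation with the source.** Let $\mathcal G$ be the event that, at every call $z$ of either party and for every $1\le j\le k$,
$$\text{gate }j\text{ is open}\quad\Longrightarrow\quad\langle u(z_l),W_l\rangle\ge\theta_{jl}\sqrt d\ \text{ for all }l .\tag{5}$$
We show that $\mathbb P(\mathcal G)\to1$.

Condition on $(W,U)$ throughout this step. The run then depends on $\tau$ and $\xi$ only through the readings. Let $\mathcal T$ list the readings in order, omitting repetitions of a pair $(l,u(z_l))$. It has at most $(k+1)q$ entries. Given $\tau$ and the earlier entries, each entry is Gaussian with variance $\kappa^2/\ln m$.

Regard each $u(z_l)$ as a unit vector $v\in\mathbb R^{(k+1)d}$ supported on block $l$. Let $\tau^{(i)}$ be $\tau$ with its $i$th scalar coordinate $\tau[i]$ flipped. This flip changes the mean of an entry by $2|v_i|/(\kappa\sqrt d)$. The chain rule and $\sum_iv_i^2=1$ give, for every $\tau$,
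$$\sum_iD_{\rm KL}\big(P_{\mathcal T|\tau}\,\big\|\,P_{\mathcal T|\tau^{(i)}}\big)\le\frac{2(k+1)\,q\ln m}{\kappa^4d}=O(\kappa^4m).$$
Let $\tau[-i]$ denote all coordinates other than $\tau[i]$. Independence of the coordinates, followed by convexity of relative entropy, gives
$$I(\tau;\mathcal T)\le\sum_iI\big(\tau[i];\mathcal T\,\big|\,\tau[-i]\big)\le\sum_i\mathbb E\,D_{\rm KL}\big(P_{\mathcal T|\tau}\,\big\|\,P_{\mathcal T|\tau^{(i)}}\big)=O(\kappa^4m).$$

Among the zero vector and the vectors $v$ used in the run, let $v^*$ maximize $\langle v,\tau-\kappa W\rangle$. It is determined by $\mathcal T$ and an index with at most $(k+1)q+1$ values. Hence $I(\tau;v^*)=O(\kappa^4m+\ln m)=O(\kappa^4m)$.

For fixed $v$ with $\|v\|\le1$, Hoeffding's lemma gives $\mathbb Ee^{s\langle v,\tau-\kappa W\rangle}\le e^{s^2/2}$. The Donsker–Varadhan inequality therefore gives
$$s\,\mathbb E\langle v^*,\tau-\kappa W\rangle\le I(\tau;v^*)+s^2/2\qquad(s>0).$$
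Optimizing over $s$,
$$\mathbb E\,\frac{\langle v^*,\tau-\kappa W\rangle}{\kappa\sqrt d}\le\frac{\sqrt{2I(\tau;v^*)}}{\kappa\sqrt d}=O(\kappa).$$
The variable on the left is nonnegative, so it tends to zero in probability.

The noise values in $\mathcal T$ are successive fresh Gaussians, each exceeding $3\kappa$ with probability at most $m^{-9/2}$. So with probability $1-o(1)$, every reading satisfies
$$S_l(z)\le\frac{\langle u(z_l),W_l\rangle}{\sqrt d}+\eta\min_{j\ge1,\,l'}\rho_{jl'} .$$
This implies (5).

**Step 3: correlation costs rate.** Now condition on $(\tau,\xi,U)$ instead. The law of $W$ has density at most $e^{\kappa m}$ with respect to the uniform law. Write $\mathbb E_0$ for expectation with $W$ uniform.

A *schedule* is a vector $\nu\in\{1,\dots,q,\infty\}^k$, and we set $\nu_{k+1}=\infty$. The schedule of a run records, for each block, the first decoder call at which that block is released.

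For a fixed string $\mu$ and schedule $\nu$, define a *simulated run* of the decoder on $\mu$. Calls are answered by $f^\circ$, except that calls with estimated key $\zeta$ made before call $\nu_j$ receive the fallback in block $j$. If $\mu$ and $\nu$ are the actual message and schedule, the simulated run equals the actual one.

Put $A=\{l:\nu_l<\infty\}$ and $j=\max(A\cup\{0\})$. In the simulated run, the point queried at call $\nu_l$ depends only on those words $W_{l'}$ with $\nu_{l'}<\nu_l$. All calls, and the output $Y^{\mu,\nu}$, depend only on $(W_l)_{l\in A}$.

Let $\mathcal B_{\mu,\nu}$ be the event that the simulated run makes all the scheduled calls and satisfies:

- for each $l\in A$, we have $\langle u(z_l),W_l\rangle\ge\theta_{ll}\sqrt d$ at call $\nu_l$;
- if $j\ge1$, then for each $l\notin A$ we have $\langle u(z_l),W_l\rangle\ge\theta_{jl}\sqrt d$ at call $\nu_j$.

A release requires an open gate. So on $\mathcal G$, the event $\mathcal B_{\mu,\nu}$ holds for the actual message and schedule.

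For a fixed unit vector $v$, a number $\theta\ge0$ and any $y\in\mathbb R^d$, the inequality $\cosh x\le e^{x^2/2}$ gives
$$\mathbb P_0\big(\langle v,W_l\rangle\ge\theta\sqrt d\big)\le e^{-d\theta^2/2},\qquad\mathbb E_0\,e^{-\|\sigma_lW_l-y\|^2/(2\sigma_l^2)}\le e^{-d/2}.\tag{6}$$
Hölder's inequality with weights $1-2\beta\sigma_l^2$ and $2\beta\sigma_l^2$ combines these into
$$\mathbb E_0\Big[\mathbf 1\{\langle v,W_l\rangle\ge\theta\sqrt d\}\,e^{-\beta\|\sigma_lW_l-y\|^2}\Big]\le\exp\Big(-(1-2\beta\sigma_l^2)\frac{d\theta^2}2-\beta\sigma_l^2d\Big).\tag{7}$$
With $\theta=0$, the same bound holds without the indicator.

We now bound $\mathbb E_0\big[\mathbf 1_{\mathcal B_{\mu,\nu}}e^{-\beta\|X-Y^{\mu,\nu}\|^2}\big]$, keeping only the distortion of the blocks outside $A$. First condition on $(W_l)_{l\in A}$ and apply (7) independently to those blocks. Then integrate over the blocks in $A$ in decreasing order of $\nu_l$, using the first bound in (6). By (3), the result is at most
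$$\exp\Big(-(1-\tfrac\delta4)\,\eta d\,\Big[\sum_{l\in A}\frac{t_lw_l}2+\sum_{l\notin A}\Big(\frac{t_j}2+\beta\Big)w_l\Big]\Big)\le e^{-(1-\delta/4)\eta d\Lambda}.$$
The last inequality holds because $t_j\ge t_l$ for $l\le j$, so the bracket is at least $R_j+(t_j/2+\beta)D_j$.

Finally, use $\mathbf 1\{\text{cost}\le c_m\}\le e^{c_m-\text{cost}}$ and sum over messages and schedules. Only strings with $|\mu|\ln2\le c_m$ can contribute, and for these $\sum_\mu2^{-|\mu|}=O(m)$. Therefore
$$\mathbb P(\mathcal G,\ \text{cost}\le c_m)\le e^{\kappa m}\cdot O(m)\cdot(q+1)^k\cdot e^{-\delta\eta d\Lambda/4}=o(1).$$
Together with Steps 1 and 2, this proves the lemma. ∎

### D. Proof of Theorem 3

For part 1, send the key and the indices of $W_1,\dots,W_j$, and output zero in the other blocks. The rate is at most $d\sum_{l\le j}C_l+o(m)\le\lambda mR_j+o(m)$. The distortion is $\eta dD_j\le\lambda mD_j$. This holds for every instance.

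For part 2, let $p_\Gamma(\omega)$ be the probability that a code $\Gamma$ has cost at most $c_m$ on the instance $\omega$. Put $n=\lceil\exp(m^{1/3})\rceil$. Run $\Gamma$ on $n$ independent samples and seeds, using the same random $\omega$. All $n$ costs are at most $c_m$ with probability $\mathbb E_\omega\,p_\Gamma^n$.

Reveal each table when it is first used. A run uses at most $q+1$ tables, and the unrevealed tables remain independent with their original law. Given the earlier runs, the next key has an already revealed table with probability at most $n(q+1)2^{-\lfloor\sqrt m\rfloor}=o(1)$. Otherwise Lemma 5 applies. Hence $\mathbb E_\omega\,p_\Gamma^n\le(\epsilon_m+o(1))^n$, uniformly in $\Gamma$. Since $|\mathcal C_m|\le e^n$,
$$\mathbb E_\omega\max_{\Gamma\in\mathcal C_m}p_\Gamma\le\Big(\sum_{\Gamma\in\mathcal C_m}\mathbb E_\omega\,p_\Gamma^n\Big)^{1/n}=o(1).$$

By Lemma 4, the nonnegative variable $\mathcal E/m+\max_\Gamma p_\Gamma$ has mean $o(1)$. Choose an instance on which it is at most its mean. Then $\mathcal E=o(m)$. Every code in $\mathcal C_m$ has expected cost at least $(1-o(1))c_m$, which exceeds $(1-\delta)\lambda m\Lambda$ for large $m$. ∎

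## References

[1] E. Lei, H. Hassani, and S. Saeedi Bidokhti, "Neural estimation of the rate-distortion function with applications to operational source coding," arXiv:2204.01612, 2022.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," *NeurIPS*, 2020.

[4] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[5] J. Vonderfecht and F. Liu, "Lossy compression with pretrained diffusion models," *ICLR*, 2025.

[6] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, 1992.

[7] L. Lastras and T. Berger, "All sources are nearly successively refinable," *IEEE Trans. Inf. Theory*, 2001.

[8] Y. Yang and S. Mandt, "Towards empirical sandwich bounds on the rate-distortion function," arXiv:2111.12166, 2021.

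[9] Y. Yang, S. Eckstein, M. Nutz, and S. Mandt, "Estimating the rate-distortion function by Wasserstein gradient descent," arXiv:2310.18908, 2023.

[10] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] D. P. Kingma, T. Salimans, B. Poole, and J. Ho, "Variational diffusion models," *NeurIPS*, 2021.

[12] X. Kong, R. Brekelmans, and G. Ver Steeg, "Information-theoretic diffusion," *ICLR*, 2023.

[13] A. Aghapour and E. Bayraktar, "Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV," arXiv:2605.07969, 2026.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, 1994.

[15] Z. Xun and E. Price, "Query lower bounds for diffusion sampling," arXiv:2604.10857, 2026.

[16] "Settling the query complexity of diffusion model sampling," arXiv:2612.31494, 2026.

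[17] J.-P. Linnartz and M. van Dijk, "Analysis of the sensitivity attack against electronic watermarks in images," *Information Hiding*, 1998.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[19] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[20] V. Feldman and T. Steinke, "Calibrating noise to variance in adaptive data analysis," *COLT*, 2018.

[21] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," *RANDOM*, 2010.

[22] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[23] C. J. Maddison, "A Poisson process model for Monte Carlo," in *Perturbations, Optimization, and Statistics*. MIT Press, 2016.
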